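# Exact worst-case condition on the preconditioner for global convergence in simultaneous design and optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study One-Shot methods, which interleave design corrections with the steps of a contractive state solver and of its adjoint. The problems may be nonlinear and nonconvex. We assume a coercive reduced objective, an upper bound on its Hessian, and prescribed bounds on the derivatives that couple state, adjoint and design. For every fixed cycle of primal steps, dual steps and one design step, we determine all constant symmetric positive definite preconditioners for which the method converges, without line search, on every such problem and from every starting point. The condition is explicit, necessary and sufficient, and includes the case of equality. If a preconditioner is safe for exact reduced gradients but violates the condition, some problem of the class has an attracting periodic orbit. A preconditioner that works for all linear-quadratic problems of the class works for the whole class once it is doubled, and no smaller universal factor suffices. Under a uniform curvature bound and an explicit condition on the weights, we also show that the doubly augmented Lagrangian has bounded level sets exactly when the reduced objective does.

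**Keywords** One-Shot method · Preconditioning · Global convergence · Augmented Lagrangian · Periodic orbit

## 1 Introduction

In design optimization, one chooses a design $u\in\mathbb R^m$ to minimize an objective that also depends on a simulated state $y\in\mathbb R^n$. When the simulation is a fixed point solver, the problem reads

$$(\mathrm P)\qquad \min_{y,u} f(y,u)\quad\text{s.t.}\quad y=G(y,u).$$

One-Shot methods do not wait for this solver to converge. After a few state and adjoint updates, they correct the design along an approximate reduced gradient, multiplied by the inverse of a preconditioner $B$. A large $B$ gives short design steps, so one wants to know how small $B$ may be.

Griewank [6] studied the eigenvalues of the coupled iteration and obtained necessary conditions for local convergence. Hamdi and Griewank [7, 8] coordinated the iteration by a doubly augmented Lagrangian $L^a$. They proved that $L^a$ has bounded level sets for suitable weights if $f$ is coercive and $\liminf f/\|f_y\|^2>0$ at infinity [8, Theorem 2.1]. From this they derived global convergence of an alternating method with line search [8, Sect. 5]. That result requires a Lagrangian that is convex in $u$, and bounded preconditioners that dominate an explicit matrix. Convergence of the full step iteration was left open there. For a recent extension of this framework, see [4].

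Later work gives step size bounds that need no line search. Bonazzoli, Haddar and Vu [1, 2] obtained sufficient conditions for linear inverse problems, and exact ones in the scalar linear case. Sufficient conditions for nonconvex bilevel problems are given in [9, 13, 14]. The closest result is due to Dizon and Valkonen [3]. They use tracking inequalities for the state and the adjoint to show that inexactness acts as an additive increase of the Lipschitz constant of the reduced gradient. Our error recursion and its summation follow the same idea. To our knowledge, none of these works determines where global convergence on nonlinear problems ends.

Our main result, Theorem 4.1, determines this boundary for the problem class of Sect. 1.1, with matrix preconditioners and any fixed ordering of the steps. Its main new parts are necessity and convergence in the case of equality. For necessity we adapt the sampled sinusoids that Seiler and Carrasco [12] used against the discrete-time Kalman conjecture. Related cycles for the heavy-ball method appear in [5].

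Section 2 sharpens the level set theorem of [8] when a uniform curvature bound is available. Section 3 derives the condition on $B$ and compares it with the preconditioner of [8]. Section 4 proves the main theorem. Section 5 allows variable preconditioners and free sequencing, and gives rates. Section 6 compares nonlinear with linear-quadratic problems.

### 1.1 Problem statement

Norms are Euclidean, and $\|d\|_P=(d^\top Pd)^{1/2}$ for $P\succeq0$. Between vectors or matrices, $\le$ is meant entrywise. Throughout, $f$ and $G$ are $C^2$ on $\mathbb R^n\times\mathbb R^m$ and

$$\|G_y(y,u)\|\le\rho\quad\text{for all }(y,u),\qquad 0<\rho<1,\qquad \delta:=1-\rho. \tag{1}$$

Put $N(y,\bar y,u)=f(y,u)+G(y,u)^\top\bar y$ and $L=N-y^\top\bar y$. For each $u$, the equations $y=G(y,u)$ and $\bar y=N_y(y,\bar y,u)^\top$ have a unique solution $(y^*(u),\bar y^*(u))$. The reduced objective $j(u)=f(y^*(u),u)$ is $C^2$, and $\nabla j(u)=N_u(y^*,\bar y^*,u)^\top$. The KKT points of (P) are the points $(y^*(u),\bar y^*(u),u)$ with $\nabla j(u)=0$.

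For a symmetric matrix $B\succ0$, the coupled full step iteration is

$$y_{k+1}=G(y_k,u_k),\quad \bar y_{k+1}=N_y(y_k,\bar y_k,u_k)^\top,\quad u_{k+1}=u_k-B^{-1}N_u(y_k,\bar y_k,u_k)^\top. \tag{2}$$

More generally, we call $y\leftarrow G(y,u)$ a *primal step* and $\bar y\leftarrow N_y(y,\bar y,u)^\top$ a *dual step*. A *schedule* is a list of $r\ge1$ primal and $\bar r\ge1$ dual steps, with one marked position before, between or after them. Cycle $k$ starts at $z_k=(y_k,\bar y_k,u_k)$ and runs through the list at fixed $u_k$, which produces $(y_{k+1},\bar y_{k+1})$. If $(y_k',\bar y_k')$ is the current pair at the mark, the cycle ends with

$$u_{k+1}=u_k+\Delta u_k,\qquad \Delta u_k=-B^{-1}N_u(y_k',\bar y_k',u_k)^\top. \tag{3}$$

Iteration (2) is the schedule "mark, dual, primal". We say that the iteration *converges* if $(z_k)$ is bounded and all its accumulation points are KKT points.

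Fix $\rho$, a number $\theta>0$, and symmetric $m\times m$ matrices $P\succeq0$, $Q\succeq0$, $H\succ0$ with $P\ne0$. The class $\mathcal C$ consists of all problems, of any state dimension, such that (1) holds, $j(u)\to\infty$ as $\|u\|\to\infty$, and for all $(y,u)$

$$G_u^\top G_u\preceq P,\qquad \|N_{yy}\|\le\theta,\qquad N_{yu}^\top N_{yu}\preceq Q,\qquad \nabla^2j(u)\preceq H. \tag{4}$$

Here $N_{yy}$ and $N_{yu}$ are evaluated at $(y,\bar y^*(u),u)$. Nothing is required at other values of $\bar y$.

For iteration (2), the main theorem says that convergence holds on all of $\mathcal C$ and from all starting points if and only if $B\succ\frac12H$ and

$$d^\top Bd\ \ge\ \frac12d^\top Hd+\frac{2\theta}{(1-\rho)^3}\|d\|_P^2+\frac{2}{(1-\rho)^2}\|d\|_P\|d\|_Q\qquad\text{for all }d\in\mathbb R^m. \tag{5}$$

We record three elementary estimates. Since $N$ is affine in $\bar y$,

$$N_y(y,\bar y,u)=N_y(y,\bar y^*,u)+(\bar y-\bar y^*)^\top G_y(y,u),$$

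and likewise for $N_u$. With $\xi=\|y-y^*(u)\|$ and $\zeta=\|\bar y-\bar y^*(u)\|$, the mean value inequality in $y$ therefore gives

$$\begin{aligned}\|G(y,u)-y^*\|&\le\rho\xi,\\ \|N_y(y,\bar y,u)^\top-\bar y^*\|&\le\theta\xi+\rho\zeta,\\ |N_u(y,\bar y,u)d-\nabla j(u)^\top d|&\le\|d\|_Q\,\xi+\|d\|_P\,\zeta.\end{aligned} \tag{6}$$

The first two estimates use only (1) and the bound on $N_{yy}$.

## 2 Exact penalty function

### 2.1 Definition and weights

Write $\Delta y=G-y$ and $\Delta\bar y=N_y^\top-\bar y$. The penalty function of [7, 8] is

$$L^a=L+\frac\alpha2\|\Delta y\|^2+\frac\beta2\|\Delta\bar y\|^2,\qquad \alpha,\beta>0. \tag{7}$$

Its weights are chosen there to satisfy

$$\alpha\beta\delta^2>\Big(1+\frac{\beta\theta}2\Big)^2. \tag{8}$$

### 2.2 Bounded level sets of $L^a$

When $\theta$ is a uniform bound, the two growth assumptions on $f$ in [8, Theorem 2.1] can be replaced by a necessary and sufficient condition on $j$. Case (a) below covers every pair of weights satisfying (8).

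**Theorem 2.1** *Assume (1) and one of the following:*

(a) *$N_{yy}\preceq\theta I$ at all $(y,\bar y,u)$, and $\alpha\beta\delta^2>1+\beta\theta$;*

(b) *$\|N_{yy}(y,\bar y^*(u),u)\|\le\theta$ for all $(y,u)$, and $\alpha\beta\delta^2>1+3\beta\theta$.*

*Then there is $\kappa>0$ such that*

$$L^a(y,\bar y,u)\ge j(u)+\kappa\big(\|\Delta y\|^2+\|\Delta\bar y\|^2\big)\quad\text{for all }(y,\bar y,u). \tag{9}$$

*All level sets of $L^a$ are bounded if and only if all level sets of $j$ are bounded. The condition on the weights in (a) cannot be weakened.*

*Proof* By (1), $\xi\le\|\Delta y\|/\delta$. In case (a), we use $L(y^*,\bar y,u)=j(u)$ and $L_y^\top=\Delta\bar y$. Taylor's formula at $y$ gives $j\le L+\xi\|\Delta\bar y\|+\frac\theta2\xi^2$. Hence

$$L^a-j\ge\frac12\Big(\alpha-\frac\theta{\delta^2}\Big)\|\Delta y\|^2-\frac1\delta\|\Delta y\|\|\Delta\bar y\|+\frac\beta2\|\Delta\bar y\|^2,$$

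and this quadratic form is positive definite.

In case (b), the second estimate in (6) gives $\zeta\le(\|\Delta\bar y\|+\theta\xi)/\delta$. Since $L_y(y^*,\bar y^*,u)=0$,

$$L=L(y,\bar y^*,u)+(\bar y-\bar y^*)^\top\Delta y\ge j-\frac\theta2\xi^2-\zeta\|\Delta y\|.$$

We obtain the same quadratic form with $3\theta$ in place of $\theta$. This proves (9).

Suppose that $j$ has bounded level sets. By (9), $u$, $\Delta y$ and $\Delta\bar y$ are bounded on each level set of $L^a$. So is $y$, and so is $\bar y=(I-G_y^\top)^{-1}(f_y^\top-\Delta\bar y)$. The converse follows from $L^a(y^*,\bar y^*,u)=j(u)$.

Finally, the scalar problem $G=\rho y$, $f=\frac12(\theta y^2+u^2)$ has

$$L^a=\tfrac12u^2+\tfrac12(\alpha\delta^2-\theta)y^2+y\,\Delta\bar y+\tfrac\beta2(\Delta\bar y)^2,\qquad \Delta\bar y=\theta y-\delta\bar y.$$

Its level sets are all bounded only if $\alpha\beta\delta^2>1+\beta\theta$. □

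Boundedness is thus governed by $j$, and from now on we work with $j$ directly.

## 3 Search for $B$

In this section we fix a schedule and a problem in $\mathcal C$.

### 3.1 Propagation of the errors

Define $\pi(d)=(\|d\|_P,\|d\|_Q)^\top$ and

$$E_p=\begin{bmatrix}\rho&0\\0&1\end{bmatrix},\quad E_d=\begin{bmatrix}1&0\\\theta&\rho\end{bmatrix},\quad V=\begin{bmatrix}1/\delta&0\\\theta/\delta^2&1/\delta\end{bmatrix},\quad W=\begin{bmatrix}0&1\\1&0\end{bmatrix}. \tag{10}$$

Assign $E_p$ to each primal step and $E_d$ to each dual step. Let $A$ be the product over the whole schedule, with later steps on the left, and let $A'$ be the product over the steps before the mark. Both are nonnegative and lower triangular with positive diagonal. Moreover $A_{11}=\rho^r$, $A_{22}=\rho^{\bar r}$ and $A_{21}>0$. Therefore

$$K_l:=WA'A^{l-1}V=\begin{bmatrix}a_l&b_l\\b_l'&0\end{bmatrix},\qquad l\ge1, \tag{11}$$

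where $a_l,b_l,b_l'$ are positive and decay exponentially. We set

$$c_1=\sum_{l\ge1}a_l,\qquad c_2=\sum_{l\ge1}(b_l+b_l'),\qquad \Gamma(d)=c_1\|d\|_P^2+c_2\|d\|_P\|d\|_Q. \tag{12}$$

Thus $\Gamma(d)=\sum_l\pi(d)^\top K_l\pi(d)$. The constants are read off from $\sum_lK_l=WA'(I-A)^{-1}V$. For example:

| Schedule | $c_2$ | $c_1$ |
|---|---|---|
| coupled full step (2) | $2/\delta^2$ | $2\theta/\delta^3$ |
| $r$ primal steps, $\bar r$ dual steps, mark | $\dfrac1\delta\Big(\dfrac{\rho^r}{1-\rho^r}+\dfrac{\rho^{\bar r}}{1-\rho^{\bar r}}\Big)$ | $\theta c_2/\delta$ |

Let $e_k=(\xi_k,\zeta_k)^\top$ collect the errors $\xi,\zeta$ at $z_k$, and let $\pi_k=(p_k,q_k)^\top=\pi(\Delta u_k)$. The next lemma is a version of the tracking inequalities of [3] with two seminorms.

**Lemma 3.1** *For all $k\ge0$,*

$$e_{k+1}\le Ae_k+V\pi_k, \tag{13}$$

$$j(u_{k+1})-j(u_k)\le-\Delta u_k^\top\big(B-\tfrac12H\big)\Delta u_k+\pi_k^\top WA'e_k. \tag{14}$$

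*Proof* By (6), a primal or dual step turns an error vector $e$ into one bounded by $E_pe$ or $E_de$. Differentiating the equations for $y^*$ and $\bar y^*$ in a direction $d$ gives

$$(I-G_y)\,Dy^*d=G_ud,\qquad (I-G_y^\top)\,D\bar y^*d=N_{yy}\,Dy^*d+N_{yu}d.$$

Hence $(\|Dy^*d\|,\|D\bar y^*d\|)^\top\le V\pi(d)$. Integration along $[u_k,u_{k+1}]$ and the triangle inequality give (13).

The error at the mark is at most $A'e_k$. So (3) and (6) yield

$$\nabla j(u_k)^\top\Delta u_k\le-\Delta u_k^\top B\Delta u_k+\pi_k^\top WA'e_k.$$

Together with $\nabla^2j\preceq H$, this gives (14). □

### 3.2 Explicit condition on $B$

The condition of the main theorem is

$$B\succ\tfrac12H\qquad\text{and}\qquad d^\top\big(B-\tfrac12H\big)d\ge\Gamma(d)\quad\text{for all }d\in\mathbb R^m. \tag{15}$$

If $P\succ0$, the second part implies the first. To express it as a matrix inequality, we define for $\tau>0$

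$$B_\tau=\frac12H+c_1P+\frac{c_2}2\Big(\tau P+\frac1\tau Q\Big). \tag{16}$$

If $Q=0$, we also allow $\tau=0$ and then omit all terms containing $1/\tau$. The following equivalence is a form of Petersen's lemma [10].

**Proposition 3.2** *The second part of (15) holds if and only if $B\succeq B_\tau$ for some allowed $\tau$.*

*Proof* The "if" part is the inequality of arithmetic and geometric means. For the converse, take $\tau=0$ if $Q=0$. Otherwise we use the S-lemma [11]: if $F_0,F_1$ are quadratic forms, $F_1$ is positive somewhere, and $F_1\ge0$ implies $F_0\ge0$, then $F_0\ge\tau F_1$ for some $\tau\ge0$.

By (15) and $P\ne0$, the lemma applies to

$$F_0(d,w)=d^\top\big(B-\tfrac12H-c_1P\big)d-c_2w^\top Q^{1/2}d,\qquad F_1(d,w)=\tfrac{c_2}2\big(\|d\|_P^2-\|w\|^2\big).$$

Since $Q\ne0$, the form $F_0$ takes negative values, so $\tau>0$. The choice $w=Q^{1/2}d/\tau$ gives $B\succeq B_\tau$. □

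We represent the initial error by an artificial earlier step. Put

$$p_{-1}=\max\{\delta\xi_0,\ \delta^2\zeta_0/\theta\},\qquad q_{-1}=0,\qquad \pi_{-1}=(p_{-1},q_{-1})^\top,$$

and define

$$x_0=V\pi_{-1},\qquad x_{k+1}=Ax_k+V\pi_k. \tag{17}$$

Then $e_0\le x_0$, and (13) gives $e_k\le x_k$ for all $k$.

**Proposition 3.3** *For every allowed $\tau$ and every $M\ge1$,*

$$j(u_M)+\sum_{k=0}^{M-1}\Big[\Delta u_k^\top(B-B_\tau)\Delta u_k+S_k+\pi_k^\top WA'(x_k-e_k)\Big]\le j(u_0)+\Big(c_1+\frac{c_2\tau}2\Big)p_{-1}^2, \tag{18}$$

*where $S_k=\frac{a_1}2(p_k-p_{k-1})^2+\frac{b_1}{2\tau}(\tau p_k-q_{k-1})^2$.*

*Proof* By (11) and (17),

$$\pi_k^\top WA'x_k=\sum_{l=1}^{k+1}\big(a_lp_kp_{k-l}+b_lp_kq_{k-l}+b_l'q_kp_{k-l}\big).$$

We insert the identities

$$pp'=\tfrac12(p^2+p'^2)-\tfrac12(p-p')^2,\qquad pq=\tfrac12\Big(\tau p^2+\frac{q^2}\tau\Big)-\frac{(\tau p-q)^2}{2\tau}.$$

If $Q=0$, all $q_k$ vanish and the second identity is not needed for $\tau=0$. We sum over $k$ and keep only the negative squares that form $S_k$. This gives

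$$\sum_{k=0}^{M-1}\big(\pi_k^\top WA'x_k+S_k\big)\le\sum_{k=-1}^{M-1}\Big[c_1p_k^2+\frac{c_2}2\Big(\tau p_k^2+\frac{q_k^2}\tau\Big)\Big]. \tag{19}$$

For $k\ge0$, the bracket equals $\Delta u_k^\top(B_\tau-\frac12H)\Delta u_k$. Adding the sum of the inequalities (14) gives (18). □

### 3.3 Relation to the preconditioner of Hamdi and Griewank

The preconditioner of [8] is

$$\frac1\sigma\big(\alpha G_u^\top G_u+\beta N_{yu}^\top N_{yu}+N_{uu}\big),\qquad \sigma=\delta-\frac{(1+\beta\theta/2)^2}{\alpha\beta\delta}.$$

To compare it with $B_\tau$, we express $H$ through a bound on $N_{uu}$.

**Proposition 3.4** *Suppose that $N_{uu}\preceq R$ at all points $(y^*(u),\bar y^*(u),u)$, with $R\succeq0$. For every $\tau>0$, one may take $H=R+\theta P/\delta^2+(\tau P+Q/\tau)/\delta$. For iteration (2), this gives*

$$B_\tau=\frac12R+\frac{(4+\delta)\theta}{2\delta^3}P+\frac{2+\delta}{2\delta^2}\Big(\tau P+\frac1\tau Q\Big). \tag{20}$$

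*If $\alpha,\beta$ satisfy (8) and $\tau=2/(\beta\delta)$, then*

$$\frac1\sigma(\alpha P+\beta Q+R)\succeq\frac4{3-\rho}B_\tau.$$

*Proof* With $w=Dy^*d$, we have

$$d^\top\nabla^2j\,d=w^\top N_{yy}w+2w^\top N_{yu}d+d^\top N_{uu}d,\qquad \|w\|\le\|d\|_P/\delta.$$

This gives $\nabla^2j\preceq H$. Also $H\succ0$, because a coercive function is not concave on any line. Formula (20) follows from (16).

Let $t=(1+\beta\theta/2)^2/(\alpha\beta\delta^2)\in(0,1)$. Then $\sigma=\delta(1-t)\le\delta$ and

$$\frac\alpha\sigma=\frac{(1+\beta\theta/2)^2}{\beta\delta^3\,t(1-t)}\ge\frac{4(1+\beta\theta)}{\beta\delta^3}.$$

Consequently

$$\frac1\sigma(\alpha P+\beta Q+R)\succeq\frac R\delta+\frac{4\theta}{\delta^3}P+\frac2{\delta^2}\Big(\tau P+\frac Q\tau\Big)\succeq\frac4{2+\delta}B_\tau.\qquad\square$$

By Theorem 4.1 below, the preconditioner of [8], formed with the bounds $P,Q,R$, therefore makes (2) globally convergent with full steps. In (20), the coefficient of $R$ is $\frac12$, compared with $1/\sigma>1/(1-\rho)$ in [8].

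## 4 Global convergence

**Theorem 4.1** *Fix the data of $\mathcal C$, a schedule, and a constant symmetric matrix $B\succ0$. The iteration converges for every problem in $\mathcal C$ and every starting point if and only if (15) holds.*

*If $B\succ\frac12H$ but (15) fails, there is a $C^\infty$ problem in $\mathcal C$, with one state variable and linear $G$, for which the iteration has an asymptotically stable periodic orbit containing no KKT point.*

The inequality $B\succ\frac12H$ is the classical condition for gradient descent with exact reduced gradients. So $\Gamma$ is exactly the additional amount that the unfinished solves require.

### 4.1 Sufficiency

Assume (15), and choose $\tau$ with $B\succeq B_\tau$. All three terms in the brackets of (18) are nonnegative. Since $j$ is coercive, $(u_k)$ is bounded, and hence so are $(\pi_k)$, $(x_k)$, $(e_k)$ and $(z_k)$. The brackets are summable. Using $A_{22}'>0$, we obtain

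$$\Delta u_k^\top(B-B_\tau)\Delta u_k\to0,\qquad S_k\to0,\qquad p_k\,(x_k-e_k)_2\to0. \tag{21}$$

If $B\succ B_\tau$, this already gives $\Delta u_k\to0$. When $B-B_\tau$ is singular, we need to know that equality in the error estimates cannot persist along a bounded orbit.

**Lemma 4.2** *Under (15), $p_k\to0$.*

*Proof* See the appendix. □

From Lemma 4.2 and $S_k\to0$, we get $q_k\to0$; this is trivial if $Q=0$. Then (16) and (21) give $\Delta u_k^\top(B-\frac12H)\Delta u_k\to0$, so $\Delta u_k\to0$. Since $A$ has spectral radius below one, $x_k\to0$ and $e_k\to0$. Finally, (3) and (6) give $\nabla j(u_k)\to0$. Every accumulation point is therefore a KKT point.

### 4.2 Model problems

Fix a unit vector $v\in\mathbb R^m$. Put $g=Pv/\|v\|_P$ and $h=Qv/\|v\|_Q$, taking the zero vector when a denominator vanishes. The Cauchy–Schwarz inequality gives $gg^\top\preceq P$ and $hh^\top\preceq Q$. The $2\times m$ matrix $\Pi$ with rows $g^\top,h^\top$ satisfies $\Pi v=\pi(v)$.

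Given a coercive $C^2$ function $j$ with $\nabla^2j\preceq H$, take $n=1$ and

$$G(y,u)=\rho y+g^\top u,\qquad f(y,u)=j(u)+\psi(y,u)-\psi(g^\top u/\delta,u), \tag{22}$$

where $\psi(y,u)=\frac\theta2y^2+y\,h^\top u$. The reduced objective is $j$, and $N_{yy}=\theta$, $N_{yu}=h^\top$. So this problem belongs to $\mathcal C$.

Here $(y^*,\bar y^*)^\top=V\Pi u$. The signed errors $\epsilon_k=(y_k,\bar y_k)^\top-V\Pi u_k$ are multiplied exactly by $E_p$ and $E_d$ in primal and dual steps. The iteration therefore reads

$$-B\Delta u_k=\nabla j(u_k)+\Pi^\top WA'\epsilon_k,\qquad \epsilon_{k+1}=A\epsilon_k-V\Pi\Delta u_k. \tag{23}$$

Suppose that a sequence $(u_k)_{k\in\mathbb Z}$ is bounded as $k\to-\infty$ and satisfies

$$\nabla j(u_k)=-B\Delta u_k+\sum_{l\ge1}\Pi^\top K_l\Pi\,\Delta u_{k-l}. \tag{24}$$

Then it is the design part of an orbit, since $\epsilon_k=-\sum_{l\ge1}A^{l-1}V\Pi\Delta u_{k-l}$ solves (23).

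### 4.3 Necessity

If $B\succ\frac12H$ fails, take $G=0$ and $f=\frac12u^\top Hu$. Then $u_{k+1}=(I-B^{-1}H)u_k$. This matrix has an eigenvalue at most $-1$, so some orbit does not converge.

It remains to prove the second assertion of Theorem 4.1. Let $B\succ\frac12H$ violate (15).

*Step 1: scaling.* The number

$$s_0=\min_{\|d\|=1}\frac{d^\top Bd}{\frac12d^\top Hd+\Gamma(d)}$$

lies in $(0,1)$. Let $v$ be a minimizer, and use it in (22). Denote by $J(\tilde B)$ the iteration matrix of (23) for $j=\frac12u^\top Hu$ and a preconditioner $\tilde B$.

The matrix $B/s_0$ satisfies (15). By Sect. 4.1, all orbits of $J(B/s_0)$ tend to the only KKT point, the origin. Its spectral radius is thus below one. By continuity, we can choose $s\in(s_0,1)$ so close to $s_0$ that, for $\tilde B=B/s$, the spectral radius of $J(\tilde B)$ is below one and

$$\chi_0:=\frac{v^\top\tilde Bv-\Gamma(v)}{v^\top Hv}\in\Big(0,\frac12\Big).$$

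Indeed, this quotient equals $\frac12$ at $s=s_0$ and decreases strictly in $s$.

If $(f,G)$ belongs to $\mathcal C$, so does $(sf,G)$. The iteration for $(sf,G)$ with $B$ is the iteration for $(f,G)$ with $\tilde B$, up to multiplication of $\bar y$ by $s$. It therefore suffices to construct the orbit for $\tilde B$.

*Step 2: the orbit.* For an integer $M\ge3$, let $\omega=2\pi/M$ and

$$u_k=t_kv,\qquad t_k=\cos((k+\varphi)\omega),$$

with $\varphi$ to be chosen. We look for $j(u)=\frac12u^\top Hu-\phi(u)$ with $\phi$ convex. Equation (24), with $\tilde B$ in place of $B$, prescribes the $M$-periodic gradients

$$\nabla\phi(u_k)=\eta_k:=Hu_k+\tilde B\Delta u_k-\sum_{l\ge1}\Pi^\top K_l\Pi\,\Delta u_{k-l}.$$

Put $\gamma_l=\pi(v)^\top K_l\pi(v)$. Then $v^\top\eta_k=\operatorname{Re}\big(T(\omega)e^{\mathrm i(k+\varphi)\omega}\big)$, where

$$T(\omega)=v^\top Hv+(e^{\mathrm i\omega}-1)\Big(v^\top\tilde Bv-\sum_{l\ge1}\gamma_le^{-\mathrm il\omega}\Big).$$

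The $\gamma_l$ decay exponentially and sum to $\Gamma(v)$. Hence

$$T(\omega)=v^\top Hv\,\big(1+\mathrm i\chi_0\omega+O(\omega^2)\big).$$

Fix $M$ so large that $T(\omega)=|T(\omega)|e^{\mathrm i\chi\omega}\ne0$ with $0<\chi<\frac12$, and choose $0<\varphi<\frac12-\chi$. We have

$$v^\top\eta_k=|T(\omega)|\cos((k+\varphi+\chi)\omega).$$

For $0<a<\frac12$, the $M$ numbers $\cos((k+a)\omega)$, $0\le k<M$, are distinct, because a coincidence would require $k+k'+2a$ to be a multiple of $M$. By continuity, their order does not depend on $a\in(0,\frac12)$. Taking $a=\varphi$ and $a=\varphi+\chi$, we see that the $t_k$ and the $v^\top\eta_k$ have the same strict order.

*Step 3: the objective.* Relabel one period so that $t_{(1)}<\dots<t_{(M)}$. Choose affine functions $\ell_i$ on $\mathbb R^m$ with gradients $\eta_{(i)}$, fixing their constants successively so that $\ell_i=\ell_{i+1}$ at $\frac12(t_{(i)}+t_{(i+1)})v$. Each difference $\ell_{i+1}-\ell_i$ increases strictly along $\mathbb Rv$. Thus $\ell_i$ is strictly larger than all the others at $t_{(i)}v$, and hence near that point.

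Let $\phi$ be the convolution of $\max_i\ell_i$ with an even, smooth probability density of sufficiently small support. It is smooth and convex, grows at most linearly, and equals $\ell_i$ near $t_{(i)}v$. So $j=\frac12u^\top Hu-\phi$ is coercive, satisfies $\nabla^2j\preceq H$, and satisfies (24) for $\tilde B$. Problem (22) therefore has an orbit of minimal period $M$. KKT points are fixed points of the iteration, so none lies on this orbit.

Near each point of the orbit, $\nabla^2j=H$, and the iteration is affine with linear part $J(\tilde B)$. The return map has linear part $J(\tilde B)^M$, whose spectral radius is below one. The orbit is asymptotically stable, which completes the proof of Theorem 4.1. □

## 5 Variable preconditioners and free sequencing

The method of [8] changes the preconditioner and the sequence of steps as it runs. Both are possible here if there is some margin in the condition on $B$.

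**Theorem 5.1** *Consider a problem in $\mathcal C$ and a schedule, and let $B\succ B_\tau$ for some allowed $\tau$. Insert finitely many additional primal and dual steps anywhere in each cycle. In (3), use symmetric matrices $B_k\succ0$ such that*

$$\|B_k\|\le\bar b,\qquad \Delta u_k^\top B_k\Delta u_k\ge\Delta u_k^\top B\Delta u_k.$$

*Then the iteration converges from every starting point, and*

$$\sum_{k\ge0}\big(\|\Delta u_k\|^2+\|e_k\|^2+\|\nabla j(u_k)\|^2\big)\le C\big(j(u_0)-\min j+\|e_0\|^2\big). \tag{25}$$

*The constant $C$ depends only on the data of $\mathcal C$, the schedule, $\tau$, $B$ and $\bar b$. If also $\|\nabla j\|^2\ge\mu(j-\min j)$ everywhere for some $\mu>0$, the iterates converge R-linearly to a global solution.*

*If $B_\tau$ is formed with the constants of (2), the same conclusions hold for arbitrary cycles, each containing at least one primal and one dual step.*

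*Proof* The cone $\mathcal K=\{x\in\mathbb R^2:x\ge0,\ \theta x_1\le\delta x_2\}$ contains all $V\pi_k$ and is invariant under $E_p$ and $E_d$. It therefore contains the vectors defined by (17). For $x\in\mathcal K$, we have $E_px\le x$ and $E_dx\le x$. Since all factors are nonnegative, inserting steps can only decrease $Ax$ and $A'x$.

Thus $e_k\le x_k$ still holds, and the error at the mark is at most $A'x_k$. For the last assertion of the theorem, delete all steps of a cycle except one primal and one dual step, and use $E_dE_p\le E_pE_d$. The same bounds then hold with $A=E_pE_d$ and $A'=I$, which are the matrices of (2).

In either case, (14) holds with $x_k$ in place of $e_k$, and (19) gives

$$j(u_M)+\sum_{k<M}\Delta u_k^\top(B-B_\tau)\Delta u_k\le j(u_0)+\Big(c_1+\frac{c_2\tau}2\Big)p_{-1}^2.$$

This bounds $(u_k)$ and $\sum_k\|\Delta u_k\|^2$. The sequence $(x_k)$ is the convolution of $(\pi_k)_{k\ge-1}$ with a summable sequence of matrices, so Young's inequality bounds $\sum_k\|x_k\|^2$. By (6), $\|\nabla j(u_k)\|\le\bar b\|\Delta u_k\|+C_1\|x_k\|$ for a constant $C_1$. This proves (25) and convergence.

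Let $T_k$ be the tail of the series (25) from index $k$. Applying (25) with starting point $z_k$, the additional assumption on $j$ gives $T_k\le C_2(T_k-T_{k+1})$ for some $C_2>1$. So $T_k$ decays geometrically. Hence $(u_k)$ converges R-linearly to a global minimizer of $j$. Since $y^*$ and $\bar y^*$ are Lipschitz, the states and adjoints converge R-linearly too. □

The lower bound on $B_k$ concerns only the actual step, so it can be enforced by multiplying a quasi-Newton matrix by a scalar. The upper bound remains an assumption, as in [8].

For a given starting point, one can also dispense with the global bounds (4), at the cost of a threshold that is no longer sharp. The next statement needs no line search, no convexity in $u$, and no growth condition on $f_y$.

**Corollary 5.2** *Let $f,G$ be $C^2$ and satisfy (1). Let $z_0$ be such that $U_0=\{u:j(u)\le j(u_0)+1\}$ is bounded. There is $b_0>0$ such that the iteration converges from $z_0$ whenever each cycle contains a primal and a dual step, and the $B_k$ are symmetric, uniformly bounded and satisfy $B_k\succeq b_0I$.*

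*Proof* Choose $\theta>0$ and $P,Q,H\succ0$ such that (4) holds on the compact set

$$\mathcal M=\{(y,u):\operatorname{dist}(u,U_0)\le1,\ \|y-y^*(u)\|\le\xi_0+1\}.$$

Use the matrices of (2), fix $\tau>0$, and require $b_0I\succ B_\tau$. Choose $\varepsilon\in(0,1]$ such that $\|d\|\le\varepsilon$ implies

$$\|d\|_P\le\delta^2,\qquad \|\pi(d)\|\sum_{l\ge1}\|K_l\pi_{-1}\|\le1.$$

We show by induction that $u_k\in U_0$ and $\|\Delta u_k\|\le\varepsilon$. Suppose that this holds for all indices below $k$. Then $\xi_{i+1}\le\rho\xi_i+\delta$ for $i<k$, so $\xi_i\le\xi_0+1$ for $i\le k$. Primal steps do not increase $\xi$. Hence all estimates up to the mark of cycle $k$ use (4) only on $\mathcal M$.

In $\sum_{i<k}\pi_i^\top WA'x_i$, the terms containing $\pi_{-1}$ add up to at most $1$. As in (19), the others add up to at most $\sum_{i<k}\Delta u_i^\top(B_\tau-\frac12H)\Delta u_i$. Thus $j(u_k)\le j(u_0)+1$.

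Now $x_k$ and $\nabla j(u_k)$ are bounded independently of $k$ and of the preconditioners. By (6), $\|N_u(y_k',\bar y_k',u_k)\|\le C_3$ with such a constant $C_3$. Requiring also $b_0\ge C_3/\varepsilon$ closes the induction. The proof of Theorem 5.1 now applies on $\mathcal M$. □

## 6 Comparison with linear-quadratic problems

A problem is *linear-quadratic* if $G$ is affine and $f$ is quadratic. Within $\mathcal C$, its reduced objective is then strongly convex. Eigenvalue analyses such as those in [1, 2, 6] concern these problems or, equivalently, linearizations at a minimizer. The next theorem measures how much such an analysis can miss.

**Theorem 6.1** (a) *Fix a schedule and a symmetric $B\succ0$. If the iteration with $B$ converges from every starting point for every linear-quadratic problem in $\mathcal C$, then the iteration with $2B$ does so for every problem in $\mathcal C$.*

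(b) *Consider (2) with $m=1$, $P=1$, $Q=0$ and $H=2c_1$, where $c_1=2\theta/\delta^3$. Let*

$$\Big(1+\frac\delta2\Big)c_1<B<2c_1.$$

*For every problem in $\mathcal C$, every KKT point with $j''>0$ is locally attracting, and it is globally attracting if the problem is linear-quadratic. Nevertheless, some problem in $\mathcal C$ has an attracting periodic orbit without KKT points. Consequently, the factor $2$ in (a) cannot be replaced by a smaller constant independent of the data.*

*Proof* (a) The first example of Sect. 4.3 shows that $B\succ\frac12H$. We claim that $v^\top Bv\ge\Gamma(v)$ for every unit vector $v$. Suppose otherwise, and use such a $v$ in (22). For $\lambda>1$, put

$$w=\sum_{l\ge1}\lambda^{-l}\Pi^\top K_l\Pi v-Bv.$$

As $\lambda\downarrow1$, $v^\top w$ tends to $\Gamma(v)-v^\top Bv>0$. For $\lambda$ close to $1$, the matrix

$$H_0=(\lambda-1)\Big(\frac{ww^\top}{v^\top w}+I-vv^\top\Big)$$

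therefore satisfies $0\prec H_0\preceq H$ and $H_0v=(\lambda-1)w$. With $j=\frac12u^\top H_0u$, the unbounded sequence $u_k=\lambda^kv$ satisfies (24), a contradiction. Adding the two inequalities for $B$ shows that $2B$ satisfies (15).

(b) Let $\lambda$, with $|\lambda|\ge1$, be an eigenvalue of the Jacobian of (2) at a KKT point with $j''>0$. Eliminating the state and adjoint components of an eigenvector, as in [6], gives $(\lambda-1)B+\Phi(\lambda)=0$, where

$$\Phi(\lambda)=N_{uu}+G_u^\top(\lambda I-G_y^\top)^{-1}N_{yy}(\lambda I-G_y)^{-1}G_u.$$

We have $\Phi(1)=j''\in(0,2c_1]$. For $|\lambda|,|\lambda'|\ge1$, the resolvents have norm at most $1/\delta$. This and the resolvent identity give

$$|\Phi(\lambda)-\Phi(\lambda')|\le c_1\min\{|\lambda-\lambda'|,\ \delta\}.$$

There are three cases.

- If $\lambda$ is not real, subtracting the conjugate equation gives $B\le c_1$.
- If $\lambda\ge1$, then $(\lambda-1)B+\Phi(\lambda)\ge(\lambda-1)(B-c_1)+\Phi(1)>0$.
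- If $\lambda\le-1$, then $(\lambda-1)B+\Phi(\lambda)\le-2B+(2+\delta)c_1<0$.

Each is a contradiction, so the spectral radius is below one. This gives local attraction, and global attraction when the iteration is affine.

On the other hand, $B>\frac12H$, while (15) reads $B\ge2c_1$. Theorem 4.1 supplies the periodic orbit. Finally, $2/(1+\delta/2)\to2$ as $\rho\to1$. □

## 7 Conclusion

For the class $\mathcal C$ and any fixed schedule, condition (15) describes exactly the constant symmetric positive definite preconditioners that make the One-Shot iteration globally convergent without line search. With a strict margin, convergence persists under variable preconditioners and additional feasibility steps, and the residuals are square summable. Below the threshold, stability of every nondegenerate minimizer does not exclude attracting cycles.

Necessity is a worst-case statement, and a particular problem may tolerate a smaller $B$. The periodic examples are nonconvex and use the absence of a prescribed lower bound on $\nabla^2j$. For subclasses that contain the linear-quadratic problems of $\mathcal C$, such as the problems with convex $j$, Theorem 6.1 locates the threshold within a factor of two. We have not determined its exact value there.

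## Appendix

*Proof of Lemma 4.2* We use the following fact. Let $F$ be $C^1$ with $\|F'\|\le\Lambda$, let $w$ be a unit vector, and let $t>0$. Then

$$\|F(y+tw)-F(y)\|=\Lambda t\quad\Longrightarrow\quad F(y+tw)-F(y)=tF'(y)w. \tag{26}$$

Indeed, the continuous function $s\mapsto F'(y+sw)w$ on $[0,t]$ takes values in the ball of radius $\Lambda$, and its mean lies on the boundary of that ball. By strict convexity of the ball, the function is constant.

Suppose that $p_k\not\to0$. The sequence $(z_k,x_k)$ is bounded, so it has a convergent subsequence along which $p_k\to p>0$. The map $(z_k,x_k)\mapsto(z_{k+1},x_{k+1})$ is continuous. The orbit of the limit point is therefore the termwise limit of the shifted orbits. From now on, our notation refers to this limit orbit. It is bounded, and by (21) it satisfies

$$p_k=p,\qquad e_k\le x_k,\qquad (x_k-e_k)_2=0\qquad\text{for all }k\ge0.$$

By (13) and (17), $x_{k+1}-e_{k+1}\ge A(x_k-e_k)$. Since $A_{21}>0$, it follows that $x_k=e_k$ for all $k$. In particular,

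$$\xi_{k+1}=\rho^r\xi_k+p/\delta.$$

Write $y_k^*=y^*(u_k)$. We know that $\|y_{k+1}-y_k^*\|\le\rho^r\xi_k$ and $\|y_k^*-y_{k+1}^*\|\le p/\delta$. Both must be equalities, and so must the triangle inequality that combines them. Hence there are unit vectors $w_k$ with

$$y_k^*-y_{k+1}^*=\frac p\delta w_k,\qquad y_{k+1}-y_k^*=\rho^r\xi_kw_k,\qquad y_{k+1}-y_{k+1}^*=\xi_{k+1}w_k. \tag{27}$$

Let $F=G(\cdot,u_{k+1})$, whose fixed point is $y_{k+1}^*$. Then

$$\frac p\delta w_k=\big[G(y_k^*,u_k)-G(y_k^*,u_{k+1})\big]+\big[F(y_k^*)-F(y_{k+1}^*)\big].$$

The brackets have norms at most $p$ and $\rho p/\delta$, and these bounds add up to $p/\delta$. So the second bracket equals $(\rho p/\delta)w_k$, and (26) gives

$$F'(y_{k+1}^*)w_k=\rho w_k.$$

Next, let $F^r$ be the $r$-fold composition of $F$. By (27), the vector

$$y_{k+2}-y_{k+1}^*=F^r(y_{k+1}^*+\xi_{k+1}w_k)-F^r(y_{k+1}^*)$$

has norm $\rho^r\xi_{k+1}>0$. Applying (26) to $F^r$ shows that it equals

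$$\xi_{k+1}F'(y_{k+1}^*)^rw_k=\rho^r\xi_{k+1}w_k.$$

By (27) at index $k+1$, it also equals $\rho^r\xi_{k+1}w_{k+1}$. Thus $w_{k+1}=w_k$ for all $k$, and $y_k^*=y_0^*-k(p/\delta)w_0$. This contradicts the boundedness of the orbit. □
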